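# Limit Theorems for the Symbolic Correlation Integral and the Rényi-2 Entropy of Growing Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For short-range dependent time series, the estimator of the symbolic correlation integral $S^d$ is known to be asymptotically normal when the pattern order $d$ is fixed. We prove a central limit theorem in which $d$ may grow with the sample size $n$, almost up to the point where patterns cease to recur. Under geometrically decaying dependence and a Hölder bound on near-ties, the limit is normal and non-degenerate whenever $d\ge(\log\log n)^3$ and $n^2S^d/(d+\log n)^6\to\infty$. Nothing else is assumed about the pattern distribution or the long-run variance. The exponent 6 cannot be lowered. We also treat polynomial mixing rates and construct confidence intervals.

## 1. Background and Introduction

The ordinal pattern $\Pi(x)$ of a vector $x\in\mathbb R^d$ lists the ranks of its entries. For instance, $\Pi(2.1,0.4,3.0,1.7)=(3,1,4,2)$. Since Bandt and Pompe (2002), entropies of the pattern distribution have served as measures of complexity. The symbolic correlation integral (SCI) $S^d$ of Caballero-Pintado et al. (2019) is the probability that two independent copies of a time series show the same pattern of order $d$, and $-\log S^d$ is the Rényi-2 permutation entropy. The SCI is estimated by the proportion $S_n^d$ of matching pairs among $n$ consecutive patterns.

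For i.i.d. data, Weiß (2022) found a quadratic-form limit for $S_n^d$. The work closest to ours is Schnurr, Silbernagel and Ruiz Marín (2024), on 1-approximating functionals of absolutely regular series. Their main result, Theorem 4.4, states that $\sqrt n(S_n^d-S^d)\to N(0,4\sigma^2)$ if
$$\sum_k k^2\big(\beta_k+a_k+\phi(a_k)\big)<\infty. \tag{1}$$
Here $\beta_k$ and $a_k$ are the mixing and approximating constants, and $\phi(\varepsilon)$ bounds the probability that two entries of a window are within $2\varepsilon$. The variance $\sigma^2$ may vanish. Silbernagel et al. (2026) gave a functional version without moment assumptions. Silbernagel and Weiß (2025) and Betken et al. (2026) treated related statistics, including degenerate ones.

In all these results $d$ is fixed, although the link between permutation entropies and dynamical entropies concerns $d\to\infty$ (see Gutjahr and Keller, 2022). Statistics based on increasingly rare matches have been studied for independent letters (Lippert et al., 2002; Pietrzak et al., 2016) and for $m$-dependent sequences (Källberg et al., 2014). Mikhailov and Mezhennaya (2019) allow absolute regularity and varying kernels, but assume that the number of matches has variance at least $n^{2+\varkappa}$ for some $\varkappa>0$. In our setting this variance can be a power of $\log n$, and no lower bound is known in advance.

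We obtain three main results.

- Theorem 4.1 is a central limit theorem for arbitrary orders $d=d_n$. It requires that the influence of one block of dependent observations be small compared with the asymptotic standard deviation.
- Theorems 5.2 and 6.2 show that this requirement holds automatically over a wide range. Under geometric dependence and a Hölder bound on near-ties, the range includes all orders from $(\log\log n)^3$ to $2\log n/\log\log n$.
- Theorem 6.3 shows that the power $(\log n)^6$ at the upper end of the range is optimal. Slightly below it, Poisson limits occur.

For smaller orders a lower bound on the variance is still needed. Some such condition is unavoidable, by the result of Weiß (2022).

We use the martingale approach to U-statistics with varying kernels (Hall, 1984), with very few and very long blocks. This makes the argument insensitive to cancellation in the long-run variance, a difficulty which Janson (2021) resolved for $m$-dependent sums. The quadratic terms and the variance bounds are handled through the non-negativity of match counts.

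Sections 2 and 3 introduce the framework and the estimators. Section 4 contains the limit theorem, Section 5 the variance bounds and Section 6 the applications. Auxiliary results are proved in Appendix A and counterexamples in Appendix B.

## 2. Mathematical Definitions

Let $(X_t,Z_t)_{t\in\mathbb Z}$ be stationary, with $X_t$ real-valued and $\mathbb P(X_0=X_i)=0$ for $i\neq0$. For $d\ge2$ put
$$\overline X_t=(X_t,\dots,X_{t+d-1}),\qquad \xi_t=\Pi(\overline X_t),\qquad \mathcal A_k^l=\sigma(Z_k,\dots,Z_l).$$

**Definition 2.1.** Let $\beta_k$ be the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ and the product of their laws. Let $\delta_k$ be the minimum of $\mathbb P(\xi_0\ne\eta)$ over all $\mathcal A_{-k}^{d-1+k}$-measurable random patterns $\eta$. We fix a minimizer and denote its shift by $t$ by $\xi_t^{(k)}$. Finally,
$$\gamma_k=\beta_k+\delta_k,\qquad \Gamma_L=\sum_{k\ge L}\gamma_k.$$

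The sequence $(\gamma_k)$ is non-increasing. Recall that $(X_t)$ is *1-approximating* with constants $a_k$ if $\mathbb E|X_0-\mathbb E(X_0|\mathcal A_{-k}^k)|\le a_k$. Following Schnurr et al. (2024), we write $\operatorname{ms}(x)$ for the smallest distance between two entries of $x$.

**Lemma 2.2.** *If $(X_t)$ is 1-approximating, then $\delta_k\le\mathbb P(\operatorname{ms}(\overline X_0)\le2\varepsilon)+da_k/\varepsilon$ for every $\varepsilon>0$.*

*Proof.* Replace each $X_t$ by $\mathbb E(X_t|\mathcal A_{t-k}^{t+k})$. The pattern is unchanged if $\operatorname{ms}(\overline X_0)>2\varepsilon$ and no entry moves by more than $\varepsilon$. Apply Markov's inequality. ∎

From now on, $d$ and the law of the time series may depend on $n$.

**Definition 2.3.** A sequence of integers $L=L_n$ is a *decoupling length* if
$$d\le L=o(n)\qquad\text{and}\qquad n\Gamma_L=o(L^2).$$

We fix a decoupling length, put $w=14L$, and take $n$ so large that $n\Gamma_L\le L^2$. The letters $C,c$ denote positive constants, which are absolute in Sections 3–5 and Appendix A.

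For jointly stationary sequences we write $\operatorname{lrc}(Y,Y')=\sum_{j\in\mathbb Z}\operatorname{Cov}(Y_0,Y_j')$ and $\operatorname{lrv}(Y)=\operatorname{lrc}(Y,Y)$. All such series below converge absolutely by Lemma A.1, and $\operatorname{lrc}$ is positive semidefinite. We write $|\cdot|$ for the Euclidean or Frobenius norm. The maximal absolute row sum of a matrix is denoted by $\|\cdot\|$. For symmetric matrices it dominates the operator norm.

## 3. The Symbolic Correlation Integral and Its Estimators

Let $p=(p_\pi)$ be the distribution of $\xi_0$, and put
$$S^d=\sum_\pi p_\pi^2,\qquad R_2=-\log S^d,\qquad p_*=\max_\pi p_\pi .$$
Then $1/d!\le S^d\le p_*$. We consider the estimators
$$S_n^d=\binom n2^{-1}\sum_{1\le t<t'\le n}1_{\{\xi_t=\xi_{t'}\}},\qquad 
\tilde S_n^d=\binom{n-w}2^{-1}\sum_{\substack{1\le t<t'\le n\\ t'-t>w}}1_{\{\xi_t=\xi_{t'}\}},$$
and denote the two sums by $U$ and $\tilde U$. The second estimator omits pairs that are close in time, as Theiler (1986) proposed for the classical correlation integral. These pairs are described by
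$$r_t=\sum_{i=1}^w1_{\{\xi_t=\xi_{t+i}\}},\qquad q=\mathbb Er_0.$$

Let $h_t=p_{\xi_t}$ and $e_t=\mathbf 1_{\xi_t}-p$, where $\mathbf 1_\pi$ is the unit vector indexed by $\pi$. Put
$$\Sigma=\sum_{i\in\mathbb Z}\mathbb E\,e_0e_i^\top,\qquad \sigma^2=\operatorname{lrv}(h)=\langle p,\Sigma p\rangle,\qquad \tau=|\Sigma|.$$
This $\sigma^2$ is the limit variance of Schnurr et al. (2024). Our normalizations are
$$v_n^2=\frac{4\sigma^2}{n}+\frac{2\tau^2}{n^2},\qquad 
\bar v_n^2=\frac{4\operatorname{lrv}(h+r/n)}{n}+\frac{2\tau^2}{n^2}.$$
The influence of $L$ consecutive patterns on the number of matches is measured by
$$\Delta=L(L+np_*).$$

We will often compare $\Sigma$ with a matrix that has non-negative entries. Let $P_i(\pi,\pi')=\mathbb P(\xi_0=\pi,\xi_i=\pi')$ and $M=\sum_{|i|\le w}P_i$. This matrix is symmetric with row sums $(2w+1)p_\pi$, and
$$\Sigma=M-(2w+1)pp^\top+\Theta,\qquad \sum_{\pi,\pi'}|\Theta(\pi,\pi')|\le C\Gamma_L. \tag{2}$$
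Indeed, for $i>w$ and $k=\lfloor i/4\rfloor$, replacing $\xi_0,\xi_i$ by $\xi_0^{(k)},\xi_i^{(k)}$ shows that the absolute entries of $P_i-pp^\top$ sum to at most $C\gamma_k$. It follows that
$$n\|M\|+n\|\Sigma\|\le C\Delta,\qquad n|M-\Sigma|\le C(nLS^d+L^2)\le C\Delta. \tag{3}$$

## 4. Limit Theorems for Patterns of Growing Order

**Theorem 4.1.** *Let $L$ be a decoupling length.*

*(a) If $\Delta=o(n^2v_n)$, then*
$$\frac{\tilde S_n^d-S^d}{v_n}\xrightarrow{d}N(0,1).$$
*If also $q=o(nv_n)$, the same holds with $S_n^d$ in place of $\tilde S_n^d$.*

*(b) If $\Delta=o(n^2\bar v_n)$, then*
$$\frac{S_n^d-S^d-2q/n}{\bar v_n}\xrightarrow{d}N(0,1).$$

To treat both parts together, let $u_t=nh_t$ in case (a) and $u_t=nh_t+r_t$ in case (b). Put
$$s^2=n\operatorname{lrv}(u)+\tfrac12n^2\tau^2,\qquad \Psi(f)=\operatorname{lrv}\big((u_t+f(\xi_t))_t\big), \tag{4}$$
where $f$ is a deterministic vector indexed by patterns. The hypothesis reads $\Delta=o(s)$. We have $0\le u_t\le b_u:=np_*+w\le14\Delta/L$. Let $N_*$ be the largest number of occurrences of a single pattern among $\xi_1,\dots,\xi_n$.

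We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1 and the subsequent remarks). Let $(D_j,\mathcal F_j)$ be an array of square-integrable martingale differences. Suppose that $\sum_j\mathbb E(D_j^2|\mathcal F_{j-1})\to1$ and $\sum_j\mathbb E(D_j^21_{\{|D_j|>\theta\}}|\mathcal F_{j-1})\to0$ in probability for every $\theta>0$. Then $\sum_jD_j\to N(0,1)$ in distribution.

*Proof of Theorem 4.1.* **Step 1: Hoeffding decomposition.** We have
$$1_{\{\xi_t=\xi_{t'}\}}=S^d+(h_t-S^d)+(h_{t'}-S^d)+\langle e_t,e_{t'}\rangle.$$
Each index occurs in $n-O(L)$ pairs of $\tilde U$, and $|h_t-S^d|\le p_*$. Moreover, $U=\tilde U+\sum_{t=1}^nr_t+O(L^2)$. Hence $\binom{n-w}2(\tilde S_n^d-S^d)$ in case (a), and $\binom n2(S_n^d-S^d-2q/n)$ in case (b), equals $T+O(\Delta)$, where
$$T=\sum_{t=1}^n(u_t-\mathbb Eu_0)+\sum_{t'-t>w}\langle e_t,e_{t'}\rangle .$$
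It suffices to prove $T/s\to N(0,1)$. The last assertion of (a) then follows from $\mathbb E|U-\tilde U|\le nq=o(s)$.

**Step 2: Long blocks.** Let $W_m=\sum_{t=1}^me_t$. By Lemmas A.4 and A.6, there are $\varepsilon_n\to0$ with $\Delta/s\le\varepsilon_n$, $L/n\le\varepsilon_n$, $\mathbb P(LN_*>\varepsilon_ns)\le\varepsilon_n$ and
$$\max_{0\le m\le n}\mathbb P\big(|n\Psi(W_m)-n\operatorname{lrv}(u)-nm\tau^2|>\varepsilon_ns^2\big)\le\varepsilon_n. \tag{5}$$
Put $K=\lfloor\varepsilon_n^{-1/2}\rfloor$, $t_j=\lfloor jn/K\rfloor$ and $I_j=\{t_{j-1}+1,\dots,t_j-21L\}$. Then $|I_j|\sim n/K$ uniformly in $j\le K$.

Apply Lemma A.3 to the intervals $\{t_{j-1}+1,\dots,t_j-7L\}$. This gives independent blocks of patterns $\xi_t^*$. A star marks quantities computed from these patterns, and $\mathcal F_j$ is generated by the first $j$ blocks. For $t\in I_j$, the variable $u_t^*$ depends only on block $j$. Therefore
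$$D_j=\sum_{t\in I_j}\big(u_t^*-\mathbb Eu_0+\langle f_j,e_t^*\rangle\big),\qquad\text{where } f_j=\sum_{i<j}\sum_{t\in I_i}e_t^*,$$
defines martingale differences.

Let $\Omega_n$ be the event that the coupling alters at most $L$ patterns, that $LN_*\le\varepsilon_ns$, and that none of the events in (5) occurs for $m=t_0,\dots,t_{K-1}$. Then $\mathbb P(\Omega_n)\to1$.

By Lemma A.5 with the identity matrix and $m=\lceil n/K\rceil$, the pairs lying within a single $I_j$ contribute $o_{\mathbb P}(s)$ to $T$ in total. The rest of $T$ becomes $\sum_jD_j$ after deleting $21KL$ indices and, on $\Omega_n$, altering at most $L$ patterns. Each such operation changes the sum by at most $C(N_*+L+np_*)\le C\varepsilon_ns/L$. Since $K\varepsilon_n\to0$,
$$T=\sum_{j=1}^KD_j+o_{\mathbb P}(s).$$

**Step 3: Conditional variances.** We work on $\Omega_n$, where $|f_j-W_{t_{j-1}}|\le CKL$. The triangle inequality for $\sqrt{\operatorname{lrv}}$ and (3) give
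$$\Big|\sqrt{n\Psi(f_j)}-\sqrt{n\Psi(W_{t_{j-1}})}\Big|\le CKL\sqrt{n\|\Sigma\|}\le CK\Delta=o(s).$$
Thus, uniformly in $j$,
$$n\Psi(f_j)=n\operatorname{lrv}(u)+nt_{j-1}\tau^2+o(s^2). \tag{6}$$
Given $\mathcal F_{j-1}$, the variable $D_j$ is distributed as a centered partial sum of a local sequence in the sense of Appendix A. Its size $b_j=b_u+\|f_j\|_\infty$ satisfies $Lb_j\le C\varepsilon_ns$. By Lemma A.1 and (6),
$$\sum_j\mathbb E(D_j^2|\mathcal F_{j-1})=\sum_j|I_j|\Psi(f_j)+O(K\varepsilon_n^2s^2)=(1+o(1))s^2.$$

**Step 4: Lindeberg condition.** For the same reasons, every partial sum within $D_j$ has conditional variance at most $Cs^2/K$. For fixed $\theta>0$ and large $n$, Lemma A.2 yields on $\Omega_n$
$$\sum_j\mathbb E\big(D_j^21_{\{|D_j|>\theta s\}}\big|\mathcal F_{j-1}\big)\le\frac{Cs^2}{\theta^2K}+Cn\Gamma_L\max_jb_j^2=o(s^2).$$
The martingale central limit theorem completes the proof. ∎

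**Corollary 4.2.** *If $\Delta=o(n^2v_n)$, then $v_n/S^d\to0$ and*
$$\frac{S^d}{v_n}\big(-\log\tilde S_n^d-R_2\big)\xrightarrow{d}N(0,1).$$

*Proof.* We have $\sigma^2\le\|\Sigma\|S^d$ and $|M|\le\sum_{|i|\le w}|P_i|\le(2w+1)\sqrt{S^d}$. By (3), $s^2\le C\Delta n^2S^d+C\Delta^2$. Hence $s/(n^2S^d)=O(\Delta/s)\to0$, and the delta method applies to $\tilde S_n^d/S^d$. ∎

Next we recover the case of a fixed order.

**Corollary 4.3.** *Let the time series and $d$ be fixed, with $\sum_k\gamma_k<\infty$. Then $\sqrt n(S_n^d-S^d)\xrightarrow{d}N(0,4\sigma^2)$. The hypothesis follows from (1) whenever $\phi$ is concave.*

*Proof.* Put $\varepsilon_n=\max(n^{-1/4},\Gamma_{\lceil n^{1/4}\rceil}^{1/4})$. Then $L=\lceil\varepsilon_n\sqrt n\rceil$ is a decoupling length, $\Delta=o(n^{3/2})$ and $q\le w=o(\sqrt n)$. If $\sigma>0$, apply Theorem 4.1(a). If $\sigma=0$, use
$$S_n^d-S^d=2\langle p,W_n\rangle/n+|W_n|^2/n^2+O(1/n),$$
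together with $\mathbb E\langle p,W_n\rangle^2=o(n)$ and $\mathbb E|W_n|^2=O(n)$.

A concave $\phi$ satisfies $\phi(x\varepsilon)\le x\phi(\varepsilon)$ for $x\ge1$. Lemma 2.2 with $\varepsilon=a_k\phi(a_k)^{-1/2}$ gives $\delta_k\le(d+1)\sqrt{\phi(a_k)}$ for large $k$. This is summable by (1) and the Cauchy–Schwarz inequality. ∎

We do not claim Corollary 4.3 as new, since it also follows from Ibragimov and Linnik (1971, Theorem 18.6.3) and the delta method. It covers the assumptions of Silbernagel et al. (2026) as well, which give $\sum k\beta_k<\infty$ and $\delta_k=O(k^{-6})$. Some regularity of $\phi$ is necessary: Appendix B.2 shows that (1) alone does not imply the conclusion.

## 5. Bounding the Limit Variance

The hypothesis of Theorem 4.1 involves a long-run variance, in which covariances may cancel. The next result limits this cancellation.

**Proposition 5.1.** *For either choice of $u$, and with an absolute constant $C_1\ge1$:*

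*(i) $n\tau\ge n\sqrt{S^d}-C(nLS^d+L^2)$.*

*(ii) If $np_*\ge C_1L(L+nS^d)$, then $n\operatorname{lrv}(u)\ge c(np_*)^3$.*

*Proof.* The entries of $M$ dominate those of $P_0=\operatorname{diag}(p)$. So $|M|\ge\sqrt{S^d}$, and (i) follows from (3).

For (ii), choose $\pi$ with $p_\pi=p_*$. Put $Y_t=1_{\{\xi_t=\pi\}}$ and $\mu=\sum_{|j|<33L}\mathbb EY_0Y_j\ge p_*$. We have $u_t\ge np_*Y_t$, $\mathbb Eu_0\le nS^d+w$ and $b_u\Gamma_L\le15p_*L^2$. By Lemma A.1,
$$\operatorname{lrc}(Y,u)\ge np_*\mu-Cp_*L(nS^d+L)\ge\tfrac12np_*\mu,$$
provided $C_1$ is large enough. Also $\operatorname{lrv}(Y)\le\mu+CL^2/n\le C\mu$. The Cauchy–Schwarz inequality gives $\operatorname{lrv}(u)\ge cn^2p_*^2\mu\ge cn^2p_*^3$. ∎

The variance can now be removed from the hypotheses.

**Theorem 5.2.** *Let $L$ be a decoupling length with*
$$n^2S^d/L^6\to\infty\qquad\text{and}\qquad L^4S^d\to0. \tag{7}$$
*Then $\min(v_n^2,\bar v_n^2)\ge(2-o(1))S^d/n^2$, and each of*
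$$\frac{S_n^d-S^d-2q/n}{\bar v_n},\qquad\frac{\tilde S_n^d-S^d}{v_n},\qquad\frac{S^d}{v_n}\big(-\log\tilde S_n^d-R_2\big)$$
*converges in distribution to $N(0,1)$.*

*Proof.* Proposition 5.1(i) gives $\tau^2\ge(1-o(1))S^d$. Hence (7) implies $L^3+nL^2S^d=o(s)$ for both choices of $u$. By part (ii), either $np_*\le C_1L(L+nS^d)$ or $np_*\le Cs^{2/3}$. In both cases
$$\Delta\le C\big(L^3+nL^2S^d+Ls^{2/3}\big)=o(s).$$
Apply Theorem 4.1 and Corollary 4.2. ∎

For example, suppose that $\gamma_k=O(d^2k^{-b})$ with $b>4$, and that $d=O(\log n)$. Then $L=\lceil n^{1/(b+1)}\log n\rceil$ is a decoupling length. Condition (7) holds if, for some $\varepsilon>0$,
$$n^{-2+6/(b+1)+\varepsilon}\le S^d\le n^{-4/(b+1)-\varepsilon}.$$

## 6. Applications

We now consider a fixed time series, on which the constants may depend.

**Assumption 6.1.** The series is 1-approximating, and for some $c,\kappa>0$,
$$\beta_k+a_k=O(e^{-ck}),\qquad \sup_{i\ge1}\mathbb P(|X_0-X_i|\le\varepsilon)=O(\varepsilon^\kappa).$$

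The second condition holds whenever $X_t$ has a uniformly bounded conditional density given its past. Thus causal ARMA processes with integrable innovations of bounded density are covered. So is the doubling map with uniform initial value, for which $X_i-X_0$ is uniform modulo 1.

Lemma 2.2 with $\varepsilon=e^{-ck/2}$ gives $\gamma_k\le Cd^2e^{-c'k}$. We fix $C_0>\max(1,1/c')$ and use
$$L=d+\lceil C_0\log n\rceil.$$
Then $n\Gamma_L\to0$, so $L$ is a decoupling length whenever $d=o(n)$.

**Theorem 6.2.** *Under Assumption 6.1, the conclusions of Theorem 5.2 hold whenever*
$$d\ge(\log\log n)^3\qquad\text{and}\qquad\frac{n^2S^d}{(d+\log n)^6}\to\infty. \tag{8}$$
*In particular, they hold for every sequence with $(\log\log n)^3\le d\le2\log n/\log\log n$.*

*Proof.* Stationarity and the absence of ties imply $\theta:=\max\{\mathbb P(X_0<X_1),\mathbb P(X_0>X_1)\}<1$. Let $k=\lfloor\sqrt d/2\rfloor$. The pattern $\xi_0$ determines the $k$ patterns of order 2 at times $0,4k,\dots,4k(k-1)$. Replacing these by their approximations from Definition 2.1 shows that their joint law is within $Cke^{-c'k}$ of the product law. Hence
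$$S^d\le p_*\le\theta^k+Cke^{-c'k}\le Ce^{-c''\sqrt d}.$$
Under (8) this gives $d=o(n)$. It also gives $L^4S^d\to0$, because $\log n\le\exp(d^{1/3})$. So (7) holds.

If $d\le x:=2\log n/\log\log n$, then $d!\le x^x\le n^2e^{-x}$ for large $n$. Thus $n^2S^d\ge e^x$, which implies the second condition in (8). ∎

If $n^2S^d$ stays bounded, then so does $\mathbb E\tilde U\le n^2S^d+Cn\Gamma_L$. The integer-valued variable $\tilde U$ is then tight, and no normalization makes it asymptotically standard normal. Since $S^d=1/d!$ for i.i.d. data, the constant 2 in Theorem 6.2 is optimal. The logarithmic factor in (8) is needed as well.

**Theorem 6.3.** *There is a time series satisfying Assumption 6.1, together with a sequence of pairs $(n,d)$ with $n\to\infty$, such that*
$$(\log\log n)^3\le d=o(\log n),\qquad n^2S^d\ge(1-o(1))\frac{(\log n)^6}{(\log\log n)^3},$$
*and suitable affine transforms of both $S_n^d$ and $\tilde S_n^d$ converge to the Poisson distribution with mean 1.*

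The proof is given in Appendix B.1. By convergence of types, no other normalization yields a non-degenerate normal limit. Hence the exponent 6 in (7) and (8) cannot be lowered.

For regular models the range is larger, and $S_n^d$ needs no bias correction.

**Proposition 6.4.** *Let Assumption 6.1 hold. Suppose that, for some $D\ge1$ and all $k$, every ordering of any $k$ distinct coordinates has probability at most $D^k/k!$. Then $q\le w(4D^2)^d/d!$. If $d\ge\log\log n$ and $n^2S^d/(\log n)^4\to\infty$, then both $(S_n^d-S^d)/v_n$ and $(\tilde S_n^d-S^d)/v_n$ converge to $N(0,1)$.*

*Proof.* We count overlapping matches; a bound of this type appears in Allen et al. (2020). Let $1\le i<d$, and let $\omega$ be the rank vector of the $d+i$ coordinates involved in the event $\{\xi_0=\xi_i\}$. On this event, $\omega(t)\mapsto\omega(t+i)$ is the increasing bijection from $\omega(\{1,\dots,d\})$ to $\omega(\{i+1,\dots,i+d\})$. So $\omega$ is determined by the first of these sets together with $\omega(1),\dots,\omega(i)$. The proportion of such orderings is at most $\binom{d+i}{d}/d!\le4^d/d!$. For $i\ge d$ the proportion is $1/d!$. This proves the bound on $q$.

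Since $1/d!\le S^d\le p_*\le D^d/d!$, the hypotheses give $L=O(\log n)=O(e^d)$. Hence $q=o(\sqrt{S^d})$ and $\Delta=o(n\sqrt{S^d})$. Apply Proposition 5.1(i) and Theorem 4.1(a). ∎

This covers Gaussian ARMA processes with non-vanishing spectral density. Their covariance matrices lie between $c_1I$ and $c_2I$, so the density of any $k$ coordinates is at most $(c_2/c_1)^{k/2}$ times an i.i.d. density.

Finally, the sample-splitting device of Ibragimov and Müller (2010) gives confidence intervals without estimating $v_n$.

**Proposition 6.5.** *Suppose $\Delta=o(n^2v_n)$, as is the case in Theorems 5.2 and 6.2. Fix $K\ge2$. Compute $\tilde S_m^d$, with the same $d$ and $w$, on $K$ stretches of length $m=\lfloor n/K\rfloor-7L$ separated by $7L$ indices. Let $\hat\mu$ and $\hat\varsigma^2$ be the sample mean and sample variance of these $K$ values. Then $\sqrt K(\hat\mu-S^d)/\hat\varsigma$ converges to Student's distribution with $K-1$ degrees of freedom.*

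*Proof.* Since $v_m\asymp v_n$, Theorem 4.1(a) applies to each stretch. By Lemmas A.3 and A.4, making the stretches independent changes their match counts by at most $L(N_*+L)=o_{\mathbb P}(s)$, with probability tending to one. The standardized estimators therefore converge jointly to independent standard normal variables. The continuous mapping theorem gives the claim. ∎

## Appendix A. Long Patterns under Near-epoch Dependence: Auxiliary Results

### A.1. Inequalities for partial sums

We call $Y_t=\sum_{|i|\le w}\varphi_i(\xi_t,\xi_{t+i})$ a *local sequence of size $b$* if $\sum_i\|\varphi_i\|_\infty\le b$. For example, $u$ has size $b_u$. For $k\ge L$, let $Y_t^{(k)}$ be obtained by replacing $\xi$ with $\xi^{(k)}$. Then
$$Y_t^{(k)}\text{ is }\mathcal A_{t-16k}^{t+16k}\text{-measurable},\qquad|Y_t^{(k)}|\le b,\qquad\mathbb E|Y_t-Y_t^{(k)}|\le4b\delta_k. \tag{9}$$

**Lemma A.1.** *For local sequences $Y,Y'$ of sizes $b,b'$ and for $m\le n$,*
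$$\sum_{|j|\ge33L}|\operatorname{Cov}(Y_0,Y_j')|\le Cbb'\Gamma_L,\qquad\Big|\operatorname{Var}\Big(\sum_{t=1}^mY_t\Big)-m\operatorname{lrv}(Y)\Big|\le Cb^2L^2.$$

*Proof.* By (9) with $k=\lfloor|j|/33\rfloor$, each covariance in the first sum is at most $Cbb'\gamma_k$ in absolute value. The second expression is at most $\sum_j\min(|j|,m)|\operatorname{Cov}(Y_0,Y_j)|\le Cb^2(L^2+n\Gamma_L)$. ∎

The next proof adapts the stopping argument of Hoffmann-Jørgensen (1974), which Peligrad (1985) used for $\varphi$-mixing sequences.

**Lemma A.2.** *Let $Y$ be local of size $b$. Put $T_j=\sum_{t=1}^j(Y_t-\mathbb EY_0)$ and $V=\max_{j\le m}\mathbb ET_j^2$. For $y\ge600bL$,*
$$\mathbb E\,T_m^21_{\{|T_m|>y\}}\le C\big(V^2/y^2+b^2m\Gamma_L\big).$$

*Proof.* We may take $b=1$. Fix $k\ge L$, and put $x=33k$ and $T_j'=\sum_{t=1}^j(Y_t^{(k)}-\mathbb EY_0)$. The increments of $T'$ are bounded by 2. By (9), $\mathbb P(|T_j-T_j'|>k)\le4m\delta_k/k$ for $j\le m$. Hence
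$$\rho:=\max_{j\le m}\mathbb P(|T_j'|>x)\le V/k^2+\min(1,4m\delta_k/k).$$

Let $\nu$ be the first $i\ge1$ with $ix\le m$ and $|T_{ix}'|>4x$, and put $\nu=\infty$ if there is none. Define
$$F_i=\{|T_m'-T'_{\min((i+1)x,m)}|>x\},\qquad F=\bigcup_i\big(\{\nu=i\}\cap F_i\big).$$
By (9) and stationarity, $\mathbb P(\{\nu=i\}\cap F_i)\le\rho\,\mathbb P(\nu=i)+\beta_k$. So
$$\mathbb P(F)\le\rho\,\mathbb P(\nu<\infty)+m\beta_k/k.$$

If $\nu=\infty$, then $|T_m'|\le6x$. If $\nu<\infty$, then $4x<|T'_{\nu x}|\le6x$, so that $x<|T_m'|\le9x$ outside $F$. It follows first that $\mathbb P(\nu<\infty)\le2\rho+m\beta_k/k$, and then that
$$\mathbb P(|T_m'|>9x)\le\mathbb P(F)\le2\rho^2+2m\beta_k/k.$$
Consequently, $\mathbb P(|T_m|>300k)\le C(V^2/k^4+m\gamma_k/k)$ for all $k\ge L$. Insert this bound, with $k=\lfloor z/300\rfloor$, into
$$\mathbb E\,T_m^21_{\{|T_m|>y\}}\le\frac83\int_{y/2}^\infty z\,\mathbb P(|T_m|>z)\,dz.\qquad∎$$

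### A.2. Coupling and quadratic forms

The following is a version of the coupling of Berbee (1979).

**Lemma A.3.** *Consider intervals in $\{1,\dots,n\}$ with at least $7L$ integers between consecutive ones. On an enlarged probability space there are independent blocks $(\xi_t^*)$, indexed by these intervals and each distributed as the corresponding block of $(\xi_t)$, such that*
$$\mathbb P\big(\#\{t:\xi_t\ne\xi_t^*\}>L\big)\le2n\Gamma_L/L^2\to0.$$

*Proof.* Let $k=2L$. The blocks of $\xi^{(k)}$ depend on stretches of $Z$ that are at least $k$ apart. By induction, their joint law is within $n\beta_k/L$ of the product law. Couple them maximally with independent blocks. From each new block, draw a block of $\xi^*$ independently, using the conditional law of a $\xi$-block given its $\xi^{(k)}$-block.

The two passages between $\xi$ and $\xi^{(k)}$ alter at most $2n\delta_k$ patterns in expectation. So the probability in question is at most $2n\gamma_{2L}/L$. Finally, $\gamma_{2L}\le\Gamma_L/L$. ∎

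In the remaining lemmas, $u$, $s$ and $\Psi$ are as in (4), and **we assume $\Delta=o(s)$**. By (3), $n|M|\le Cs$. If $B$ is the vector of pattern counts on an interval $I$ with $|I|\le w$, then
$$\mathbb E\,BB^\top=\sum_{t,t'\in I}P_{t'-t}\le|I|\,M\quad\text{entrywise}. \tag{10}$$

**Lemma A.4.** *We have $LN_*=o_{\mathbb P}(s)$.*

*Proof.* Cut $\{1,\dots,n\}$ into intervals of length $7L$, the last one possibly shorter. Treat the odd and the even intervals separately. By Lemma A.3 and $L^2=o(s)$, we may assume that they are independent.

We use the inequality of Bennett (1962) in the following form. A sum of independent variables in $[0,b]$, whose second moments total at most $v$, exceeds its mean by $x$ with probability at most $(ev/(bx))^{x/b}$.

The count of $\pi$ has mean at most $np_*$, and by (10) we may take $b=7L$ and $v=nM(\pi,\pi)$. Fix $\varepsilon>0$ and let $x=\varepsilon s/(7L)$. For large $n$ we have $x/b\ge3$, and $ev/(bx)\le1$ for all $\pi$ by (3). So the probability that some count exceeds $np_*+x$ is at most
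$$\sum_\pi\Big(\frac{enM(\pi,\pi)}{\varepsilon s}\Big)^3\le\frac{Cn^3\|M\|\,|M|^2}{\varepsilon^3s^3}\le\frac{C\Delta}{\varepsilon^3s}\to0.$$
Since $Lnp_*=o(s)$, the claim follows. ∎

**Lemma A.5.** *Let $A$ be a symmetric matrix with non-negative entries. Let $\mathcal P$ be a set of pairs $1\le t<t'\le n$ with $w<t'-t\le m$. Here $A$, $\mathcal P$ and $m$ are deterministic and may depend on $n$. Then*
$$\sum_{(t,t')\in\mathcal P}\langle e_t,Ae_{t'}\rangle=\|A\|\,s\,\big(O_{\mathbb P}(\sqrt{m/n})+o_{\mathbb P}(1)\big).$$

*Proof.* Color consecutive intervals of length $7L$ cyclically with three colors. Every pair avoids some color. After splitting $\mathcal P$ into three parts, we may assume that all pairs avoid the same color. Deleting that color leaves intervals $J_i$ of length at most $w$, separated by $7L$ integers. No pair lies within a single $J_i$.

Apply Lemma A.3 to these intervals. Altering at most $L$ patterns changes the sum by at most $2L\|A\|(N_*+L+np_*)$. By Lemma A.4 this is $o_{\mathbb P}(\|A\|s)$.

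After the coupling, let $Q_{ij}$ be the contribution of $\mathcal P\cap(J_i\times J_j)$, and let $B_i$ be the count vector on $J_i$. The variables $Q_{ij}$, $i<j$, are centered and orthogonal. Each $Q_{ij}$ is the second-order Hoeffding projection of the corresponding sum $\sum A(\xi_t^*,\xi_{t'}^*)$, and that sum lies between $0$ and $\langle B_i,AB_j\rangle$. By (10),
$$\mathbb EQ_{ij}^2\le\mathbb E\langle B_i,AB_j\rangle^2\le w^2\operatorname{tr}(AMAM)\le w^2\|A\|^2|M|^2.$$
At most $Cnm/L^2$ of the $Q_{ij}$ are non-zero. Their sum therefore has variance at most $C\|A\|^2s^2m/n$. ∎

**Lemma A.6.** *For every sequence $0\le m=m_n\le n$, the vector $W=\sum_{t=1}^me_t$ satisfies*
$$n\Psi(W)=n\operatorname{lrv}(u)+nm\tau^2+o_{\mathbb P}(s^2).$$

*Proof.* Let $g_\pi=\operatorname{lrc}\big(u,(1_{\{\xi_t=\pi\}})_t\big)$. Then
$$\Psi(f)=\operatorname{lrv}(u)+2\langle g,f\rangle+\langle f,\Sigma f\rangle.$$

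*The linear term.* The Cauchy–Schwarz inequality gives $\langle g,f\rangle^2\le\operatorname{lrv}(u)\langle f,\Sigma f\rangle$ for all $f$. Hence $|g|^2\le\operatorname{lrv}(u)\|\Sigma\|$. By Lemma A.1, $\|g\|_\infty\le Cb_u(Lp_*+\Gamma_L)$, so $nL\|g\|_\infty\le C\Delta^2$. Using Lemma A.1 again, together with (3),
$$n^2\,\mathbb E\langle g,W\rangle^2\le n^3\|\Sigma\|^2\operatorname{lrv}(u)+C\Delta^4\le C\Delta^2s^2=o(s^4).$$

*Replacing $\Sigma$ by $M$.* We bound the two other terms in (2). By Lemma A.4,
$$n|\langle W,\Theta W\rangle|\le CL^2(N_*+np_*)^2=o_{\mathbb P}(s^2).$$
Since $\sigma^2\le\|\Sigma\|p_*$,
$$nL\,\mathbb E\langle p,W\rangle^2\le nL(n\sigma^2+CL^2p_*^2)\le C\Delta^2.$$
Thus $n\langle W,\Sigma W\rangle=n\langle W,MW\rangle+o_{\mathbb P}(s^2)$.

*The quadratic term.* By Lemma A.5 with $A=M$, the pairs with $|t-t'|>w$ contribute $O_{\mathbb P}(\Delta s)$ to $n\langle W,MW\rangle$. The remaining pairs contribute
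$$n\sum_{t=1}^mG_t+O(nL^2\|M\|),\qquad\text{where } G_t=\sum_{|i|\le w}\langle e_t,Me_{t+i}\rangle.$$
The error term is $O(\Delta^2)$. Since $\mathbb EG_0=\operatorname{tr}(M(\Sigma-\Theta))$, (2) and (3) give $n^2|\mathbb EG_0-\tau^2|\le C\Delta s$.

The sequence $G$ is local of size $b_G=CL\Delta/n$. As $M$ has non-negative entries,
$$\mathbb E|G_0|\le\sum_{|i|\le w}\big(\mathbb EM(\xi_0,\xi_i)+3\langle p,Mp\rangle\big)\le|M|^2+CLS^d\|M\|\le Cs^2/n^2.$$
Bound $|\operatorname{Cov}(G_0,G_j)|$ by $2b_G\mathbb E|G_0|$ for $|j|<33L$, and use Lemma A.1 for the other lags. This gives
$$\operatorname{Var}\Big(n\sum_{t=1}^mG_t\Big)\le Cn^3\big(Lb_G\mathbb E|G_0|+b_G^2\Gamma_L\big)\le C\big(L^2\Delta s^2+L^4\Delta^2\big)=o(s^4).$$
Hence $n\sum_{t=1}^mG_t=nm\tau^2+o_{\mathbb P}(s^2)$. ∎

## Appendix B. Two Counterexamples

### B.1. Proof of Theorem 6.3

The idea is to let the increasing pattern occur about $(\log n)^2$ times. A single increasing run of length $\log n$ then creates about $(\log n)^3$ matches at once.

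**Construction.** We choose integers $d_j,n_j$ inductively and put $\Lambda_j=\lfloor\log n_j\rfloor$ and $\lambda_j=\Lambda_j^2/\log\Lambda_j$. They will satisfy $\Lambda_{j-1}<d_j<\Lambda_j$, where $\Lambda_0=0$.

Independently for each time $t$ and each stage $j$, start a *short run* of length $d_j$ with probability $\lambda_j/n_j$. Independently of this, start a *long run* of length $\Lambda_j$ with probability $1/n_j$. A run assigns the heights $1,2,3,\dots$ to the times it covers. Let $H_t$ be the largest height assigned to $t$, or $0$ if there is none. Put $X_t=H_t+V_t$, where the $V_t$ are i.i.d. uniform on $[0,1]$ and independent of the runs.

This series is a functional of an i.i.d. sequence. We may take $a_k=C\sum_{l>k}l^4e^{-l}$, and $\mathbb P(|X_0-X_i|\le\varepsilon)\le2\varepsilon$. So Assumption 6.1 holds with constants that do not depend on the parameters, and $C_0$ can be fixed in advance.

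Suppose the stages before $j$ have been chosen, and let $X^0$ be the series built from them alone. A superscript $0$ refers to this series, and constants may now depend on it. With $D=\Lambda_{j-1}+1$, the series $X^0$ is $D$-dependent, takes values in $[0,D]$, and has joint densities bounded by 1. Hence every ordering of $k$ coordinates has probability at most $\theta_k:=D^k/k!$.

For given $d$, let $S_0$ be the SCI of $X^0$. Put $y=\frac12\log(1/S_0)$ and $n=\lceil e^yy^3(\log y)^{-3/2}\rceil$. We add stage $j$ with these parameters, drop the index $j$, and let $d\to\infty$. Since $1/d!\le S_0\le p_*^0\le\theta_d$,
$$\Lambda\sim\tfrac12d\log d,\qquad w\asymp\Lambda,\qquad p_*^0=n^{-2+o(1)},\qquad n^2S_0\sim\lambda^3.$$
In particular $d=o(\sqrt\lambda)$ and $\sqrt\lambda=o(\Lambda)$.

**Fluctuations of the background.** Suppose $k=\min(i,d)-D>0$. The last $k$ coordinates of the window at $i$ are independent of $\xi_0^0$. So $P_i^0(\pi,\pi')\le p_\pi^0\theta_k$, and hence $|P_i^0|^2\le S_0\theta_k$. Summing over $i$ gives $|M^0|\le C\sqrt{S_0}$.

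Also $n^3(\sigma^0)^2\le Cn^3w(p_*^0)^2\to0$. By (3) and Proposition 6.4, both $U^0$ and $\tilde U^0$ equal deterministic quantities plus $O_{\mathbb P}(\lambda^{3/2})$. Moreover, $nq^0\to0$.

**Zones.** The *zone* of a new run is the set of times whose window meets that run. With probability tending to one, the new runs near $[1,n]$ start more than $4w$ apart from each other and from the endpoints. We condition on their starting points. The count vectors $B$ of the zones are then independent, with laws depending only on the type of run.

Consider pairs with $t$ in a zone, $|t-t'|>w$ and $\xi_{t'}^0\in\{\xi_t,\xi_t^0\}$. Their conditional expected number is $O_{\mathbb P}(\lambda\Lambda np_*^0)=o_{\mathbb P}(1)$. Thus, with probability tending to one,
$$\tilde U=\tilde U^0+\sum_{\text{pairs of zones}}\langle B,B'\rangle.$$

A window at offset $k$ from the start of a short run, $|k|<d$, contains $|k|$ unaltered coordinates. It therefore shows any given pattern with probability at most $\theta_{|k|}$. For two distinct short zones and every $\pi$, Minkowski's inequality gives
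$$\|B(\pi)\|_{L^2}\le\sum_k\theta_{|k|}^{1/2}\le C,\qquad\|\langle B,B'\rangle\|_{L^2}\le\sum_{k,k'}\min(\theta_{|k|},\theta_{|k'|})^{1/2}\le C.$$
Let $\mu$ be the expected number of increasing patterns in a short zone. Then $c\le\mu\le C$. The lower bound holds because the window at offset $0$ is increasing if no earlier-stage run meets its first $D$ coordinates.

**Counting matches.** There are $\lambda+O_{\mathbb P}(\sqrt\lambda)$ short runs. The number $J$ of long runs converges to the Poisson distribution with mean 1. The pairs of zones contribute as follows.

- Pairs of short zones form a U-statistic whose kernel is bounded in $L^2$. They contribute $\frac12\lambda^2\mathbb E\langle B,B'\rangle+O_{\mathbb P}(\lambda^{3/2})$.
- Pairs of long zones contribute $O_{\mathbb P}(\Lambda^2)$.
- A long zone consists of $\Lambda-O(d)$ increasing patterns and $O(d)$ further patterns. Its matches with the short zones number $\mu\lambda\Lambda+O_{\mathbb P}(\Lambda\sqrt\lambda+d\lambda)$.

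Hence $\tilde U$ equals a deterministic quantity plus $\mu\lambda\Lambda\,(J+o_{\mathbb P}(1))$.

For $U$ we must add the pairs with $t'-t\le w$. Since $nq^0\to0$, with probability tending to one every such match involves a zone. The short zones give conditionally i.i.d. contributions bounded by $4dw$, so their total is deterministic up to $O_{\mathbb P}(\sqrt\lambda\,dw)=o_{\mathbb P}(\lambda\Lambda)$. The long zones add $O_{\mathbb P}(\Lambda^2)$. Thus $U$ has a representation of the same form.

**Choice of $d_j$.** Take $d_j$ so large that the asymptotic relations above hold with error at most $1/j$, and that both normalized counts are within $1/j$ of the Poisson law in the Lévy metric. For $j\ge2$, require also that a run of stage $j$ meets $[1,2n_{j-1}]$ with probability at most $2^{-j}$.

Later stages then alter the sample of size $n_j$ with probability at most $2^{-j}$. So the Poisson limits hold for the full series $X$. A given window avoids all runs of stage $j$ or later with probability $1-o(1)$, independently of $X^0$. This gives $S^{d_j}\ge(1-o(1))S_0$, and the required bound follows from $n_j^2S_0\sim\lambda_j^3$. ∎

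### B.2. Condition (1) without regularity of $\phi$

Let $d=2$ and $\phi(\varepsilon)=2\mathbb P(|X_1-X_0|\le2\varepsilon)$, as in Schnurr et al. (2024). Starting from $\epsilon_1=1/40$ and $k_0=1$, put
$$n_j=\epsilon_j^{-5},\qquad k_j=n_j^3,\qquad\epsilon_{j+1}=k_j^{-4}.$$
Let $Z_t=(V_t,E_t,J_t)$ be i.i.d. with independent components. Here $V_t$ is uniform on $[0,1]$, $E_t$ is standard normal, $\mathbb P(J_t=j)=\epsilon_j$ for $j\ge1$, and $J_t=0$ otherwise. If $J_{t-1}=0$ and $J_t=j\ge1$, set
$$X_t=V_{t-1}+\epsilon_{j+1}(1+V_t)\operatorname{sgn}(E_{t-k_j}+\dots+E_t).$$
At all other times set $X_t=V_t$. By symmetry, $S^d=1/2$.

For $k_{j-1}\le k<k_j$, omitting the perturbations with label at least $j$ shows that $a_k=\epsilon_{j+1}/5$ is admissible. Then $\phi(a_k)\le8a_k+2\mathbb P(J_1>j)=O(k_j^{-4})$. So (1) holds.

Now take $n=n_j$. With probability tending to one, no label above $j$ occurs in the sample. Also with probability tending to one, all signs with label $j$ equal
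$$\zeta=\operatorname{sgn}(E_{n+1-k_j}+\dots+E_{-k_{j-1}}),$$
because this sum has standard deviation of order $n^{3/2}$ and the remaining terms are uniformly $O_{\mathbb P}(\sqrt n)$. The fair sign $\zeta$ is independent of $(V_t,J_t)_t$ and of the signs with lower labels in the sample.

Let $\hat p$ be the frequency of ascents. Flipping $\zeta$ reverses the step into every perturbed time with label $j$. It changes any other step only with probability $O(n\epsilon_{j+1})\to0$. It therefore changes $\hat p$ by at least $\epsilon_j/2$, with probability tending to one. Hence $|\hat p-\frac12|\ge\epsilon_j/4$ with probability at least $\frac12-o(1)$.

Since $S_n^d-S^d=2(\hat p-\frac12)^2+O(1/n)$ and $\sqrt{n_j}\,\epsilon_j^2\to\infty$, the sequence $\sqrt n(S_n^d-S^d)$ is not tight. Thus (1) must be supplemented by a condition such as the concavity in Corollary 4.3.
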